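# Worst-case reachability in bounded-parameter Markov decision processes with monitors: the maximum is computable, the minimum is not

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bounded-parameter Markov Decision Process (BMDP) describes a fully observed system whose transition probabilities are fixed but known only to lie in intervals. We ask what a randomized, history-dependent policy can guarantee over all such systems when the target or the unsafe behavior is recognized by a finite monitor. The maximum worst-case probability of reaching the target can be computed to any precision. The minimum worst-case probability of unsafe behavior cannot: for every rational $0<\delta<1/2$, it is undecidable whether it is at most $\delta$ or at least $1-\delta$. This holds for arbitrarily narrow intervals, but it needs intervals of the form $[0,b]$ with $b>0$. Without them, the value of every $\omega$-regular objective is computable. If the intervals are replaced by a convex polytope of transition functions, the maximum cannot be approximated either, even without a monitor.

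*Keywords:* Reachability analysis; Uncertain systems; Markov decision processes; Undecidability

## 1. Introduction

Probabilistic verification bounds the probability that a controlled system completes a task or does something unsafe. The transition probabilities are seldom known exactly. A BMDP [2] therefore specifies them by intervals and stands for the set of all exact MDPs that respect these intervals. Wu and Koutsoukos [1] extended interval value iteration to the undiscounted problem of maximizing the probability of reaching a set of states. They noted that minimization can be treated analogously, and they left further verification problems for future work.

Most requirements concern a sequence of states, such as visiting regions in a given order or never following one event by another. They are expressed by a finite monitor, and the usual approach is to analyze the product of the model with the monitor. For a BMDP this changes the question, because each copy of an interval in the product can take a different value. Suppose a coin of unknown bias is tossed twice, and two different outcomes are unsafe. The risk is at most $1/2$ in every exact MDP, but it is $1$ in the product. The product also ignores that a controller can learn about a fixed system while operating it.

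This note determines when the true guarantee can be computed. Section 2 defines the problem for randomized, history-dependent policies. Section 3 shows that the maximum probability is computable for every BMDP and monitor. Sections 4 and 5 show that the minimum probability cannot be approximated when intervals may have lower bound zero. The same construction rules out approximating the maximum probability of reaching a single state under polytopic uncertainty.

Temporal objectives for interval and robust MDPs have been studied through products with automata and through acceptance conditions on the states [3–6]. With fixed probabilities and no control, model checking of linear temporal logic is decidable [7]. The closest positive results concern a *finite* set of exact MDPs [8], for which Chatterjee, Doyen, Raskin and Sankur [9] approximate the value of any parity objective. We use their algorithm. Our negative results show that it has no general extension to a continuum of MDPs.

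When the uncertainty is coupled across states, policy evaluation is NP-hard and policies may need memory [10]. The closest negative result is that comparing the discounted value *exactly* with a threshold is undecidable [11]. That value can still be approximated by truncating the horizon. Inapproximability is classical for partially observable MDPs, where a hidden state keeps changing. There the maximum probability is inapproximable [12] and the minimum is approximable [13], the reverse of what we find.

Our reduction borrows three ideas: storing symbols in a Cantor set [14], encoding a symbol redundantly by many Boolean functions of it, as in the long code [15], and proving a claim by telling distributions apart [16]. Its new component is a game that rewards the controller for an invalid digit by an amount independent of the depth of that digit.

## 2. Bounded-parameter Markov decision processes with monitors

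A BMDP $\mathcal M$ has finite sets $\mathcal Q$ of states and $\mathcal A$ of actions, an initial state, and a closed interval $\hat F_{p,q}(\alpha)$ with rational endpoints for each transition. A *row* is a pair $i=(p,\alpha)$. Let $\Theta_i$ be the set of distributions $\theta_i$ on $\mathcal Q$ with $\theta_{i,q}\in\hat F_{p,q}(\alpha)$ for all $q$. We assume that it is nonempty. An exact MDP $M\in\mathcal M$ is a point $\theta$ of $\Theta=\prod_i\Theta_i$.

A policy $\pi$ maps the states and actions seen so far to a distribution on $\mathcal A$. It is not told $M$, and $M$ does not change during a run.

A *monitor* is a deterministic finite automaton that reads the sequence of states and has an absorbing set of flagged states. Let $\mathit{Flag}$ be the event that it enters this set. We study

$$U^{\max}=\sup_\pi\inf_{M\in\mathcal M}Pr_{M,\pi}(\mathit{Flag}),\qquad U^{\min}=\inf_\pi\sup_{M\in\mathcal M}Pr_{M,\pi}(\mathit{Flag}).\tag{1}$$

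A flag means success in the first problem and failure in the second. If the monitor only waits for a set of states, these are the worst-case versions of the problems in [1]. A value is *computable* if an algorithm, given the instance and a rational $\delta>0$, approximates it within $\delta$. Proofs are collected in Appendix A.

## 3. Maximum probability reachability problem

Finite horizons give lower bounds on $U^{\max}$, and finite subsets of $\mathcal M$ give upper bounds. The difficulty is to show that the bounds meet. A policy that is good on a fine grid can be poor between the grid points, because it has unlimited time to notice the difference.

Partition each $\Theta_i$ according to support and to half-open dyadic cubes of side $2^{-n}$, and pick a rational point in each nonempty cell. Let $\theta^n$ be obtained by replacing each row of $\theta$ with the point of its cell. The partitions refine one another, $\theta^n$ has the same support as $\theta$, and $\theta^n\to\theta$. Let $\mathcal M_n\subseteq\mathcal M$ be the finite set of all $\theta^n$.

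Let $y$ be a state of the product with the monitor, and let $\pi$ be a deterministic policy with a finite horizon. Write $g_{y,\pi}(\theta)$ for the probability of a flag within that horizon, starting from $y$. There are countably many such policies.

Draw $\theta$ from a Borel probability measure on $\Theta$, called the prior. For a set $I$ of rows and a monomial $L$ in the variables $\theta_{i,q}$, define

$$V_I(y,L)=\sup_\pi\mathbb E\big[L(\theta)g_{y,\pi}(\theta)\mid\theta_I\big],\qquad V^n_I(y,L)=\sup_\pi\mathbb E\big[L(\theta^n)g_{y,\pi}(\theta^n)\mid\theta^n_I\big].$$

These are unnormalized Bayesian values. The rows in $I$ have been disclosed to the controller, and $L$ is the likelihood of the data collected so far.

**Lemma 1.** *For every prior and all $I$, $y$ and $L$, almost surely $\limsup_nV^n_I(y,L)\le V_I(y,L)$.*

We combine this with two known algorithms. The first-order theory of the real numbers is decidable [17]. For a finite set of rational MDPs on common states and actions, the value $\sup_\pi\min_M Pr_{M,\pi}$ of a parity objective, and hence of a reachability objective, is computable [9].

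**Theorem 2.** *For every BMDP and monitor, $U^{\max}$ is computable. Given $\delta>0$, one can also compute a finite-horizon policy that guarantees $U^{\max}-\delta$ in every $M\in\mathcal M$.*

**Corollary 3.** *Suppose no interval has the form $[0,b]$ with $b>0$. Then both values in* (1) *are computable, also when $\mathit{Flag}$ is replaced by any $\omega$-regular event.*

## 4. A guessing game on digit expansions

We first express a computation by linear equations on real numbers. The equations check all digits at once, provided that every digit is $\pm1$. We then build a game that tests this proviso.

From a Turing machine one can compute an alphabet $\Sigma$, a subset $\Sigma_h$, and a map $\varphi:\Gamma^2\to\Sigma$, where $\Gamma=\Sigma\cup\{\#\}$, with the following property. Define

$$c_j=\varphi(c_{j/2},c_{j/3})\quad(j\ge1),$$

where $c$ equals $\#$ at non-integers. Then the machine halts on the empty tape if and only if some $c_j$ lies in $\Sigma_h$.

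To see this, write $j=j_02^a3^b$ with $j_0$ coprime to $6$. Then $c_j$ depends only on $(a,b)$. Let the diagonal $a+b=2t$ hold the $2t+1$ central tape cells after $t$ steps, with the head and its state marked. Let the next diagonal hold the pairs of adjacent cells. The symbol $\#$ is read as blank, and $\varphi(\#,\#)$ is the initial cell.

Let $N_0$ be the absolute constant fixed in the proof of Lemma 6, and put

$$N=\max\{N_0,\,2|\Gamma|^2+4\},\qquad C=10N^2,\qquad B=10C^2.$$

For a bounded sequence $d$ and a vector $p=(p^{(1)},p^{(2)},p^{(3)})$, define

$$\mathrm{val}(d)=\sum_{j\ge1}d_j\big(B^{-j},B^{-2j},B^{-3j}\big),\qquad\|p\|=\max_k|p^{(k)}|^{1/k}.$$

The function $\|\cdot\|$ satisfies the triangle inequality. Let $K$ be the compact set of all $\mathrm{val}(d)$ with digits $\pm1$. A random point of $K$ is *uniform* if its digits are independent fair signs. The *defect* of $p$ is $\rho(p)=\min_{p'\in K}\|p-p'\|$.

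The map $\psi_d(p)=\big((d+p^{(k)})/B^k\big)_{k=1,2,3}$ prepends a digit $d=\pm1$. It maps $K$ into $K$, so

$$\rho(\psi_d(p))\le\rho(p)/B.\tag{2}$$

Introduce unknowns $u_0$, $u_t$ and $v_{k,\sigma,l}$ in $\mathbb R^3$, for $t\in\Gamma^2$, $k\in\{2,3\}$, $\sigma\in\Sigma$ and $1\le l\le4$. List them as $p_1,\dots,p_m$, and write $\rho_{\max}=\max_i\rho(p_i)$. For $A\subseteq\Gamma^2$, put $Z_A=\frac12\sum_{t\in A}(u_0-u_t)$. Let $A(2,\sigma)=\{\sigma\}\times\Gamma$ and $A(3,\sigma)=\Gamma\times\{\sigma\}$. The equations are

$$Z^{(1)}_{\Gamma^2}=u_0^{(1)},\qquad Z^{(1)}_{A(k,\sigma)}-Z^{(k)}_{\varphi^{-1}(\sigma)}=\sum_{l=1}^4v^{(k)}_{k,\sigma,l}.\tag{3}$$

The *marker* of a solution is the number $z=Z^{(3)}_{\varphi^{-1}(\Sigma_h)}$.

**Lemma 4.**

(a) *System* (3) *has a random solution in which every $p_i$ is uniform on $K$. If the machine halts, its marker has absolute value at least a positive constant. Otherwise its marker is $0$.*

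(b) *If the machine does not halt, every solution satisfies $|z|\le(C\rho_{\max})^3$.*

(c) *If the machine halts, there is $\eta_0>0$ such that every solution with $z=0$ has $\rho_{\max}\ge\eta_0$.*

Next we construct a code in which one defect forces two defects of similar size. Let $\mathcal F$ be the set of vectors in $\{\pm1\}^{16}$ with sum zero. Let $\mathcal E$ be the set of ordered orthogonal pairs from $\mathcal F$, and let $E=|\mathcal E|$.

**Lemma 5.** *Given $r\in\mathbb R^{16}$, call $f\in\mathcal F$ bad if $\langle r,f\rangle\notin\{-1,1\}$. If some vector is bad, then two orthogonal vectors are bad.*

For $Y\in(\mathbb R^3)^{16}$, write $Y_f=\sum_af_aY_a$ and $\rho^*(Y)=\max_{f\in\mathcal F}\rho(Y_f)$.

**Lemma 6.** *For every $Y$ there is $(f,f')\in\mathcal E$ with $\min\{\rho(Y_f),\rho(Y_{f'})\}\ge\rho^*(Y)/C$.*

Put $S=2mE$ and $\gamma=1/S$. A *type* consists of signs $d_0,\dots,d_{S-1}$ and a *label* $e^{i,s}\in\mathcal E$ for each $1\le i\le m$ and $1\le s\le S$. Number the types $1,\dots,T$.

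A *configuration of type* $\nu$ is a point $\xi\in[-1,1]^D$ whose coordinates comprise:

- a solution $p_1,\dots,p_m$ of (3);
- vectors $w_1,\dots,w_S\in\mathbb R^3$ with $w_{s+1}=\psi_{d_s}(w_s)$;
- for each $(i,s)$, a *view* $Y^{i,s}\in(\mathbb R^3)^{16}$ with $Y^{i,s}_f=p_i$ and $Y^{i,s}_{f'}=w_s$, where $(f,f')=e^{i,s}$;
- the two numbers $\zeta=d_0z$ and $\nu/T$.

The configurations of type $\nu$ form a rational polytope $P_\nu$.

In the game, a pair $(i,s)$ is drawn uniformly. The controller obtains an estimate $\hat Y$ of $Y^{i,s}$ with a tolerance $\tau>0$, and names an element of $\mathcal E$. It tries to *avoid* naming the label $e^{i,s}$. Consider the following rule.

> If $\rho^*(\hat Y)<2C\tau$, name a uniformly random pair. Otherwise name the first pair that satisfies Lemma 6 for $\hat Y$.

Call $(\hat Y,\tau)$ *adequate* if $\|\hat Y_f-Y^{i,s}_f\|\le\tau$ for all $f\in\mathcal F$ and $3C\tau\le\rho_{\max}$.

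**Lemma 7.**

(a) *The random solution of Lemma* 4(a) *extends to a random configuration with $\zeta=|z|$, in which each label $e^{i,s}$ is uniform on $\mathcal E$ and independent of $Y^{i,s}$.*

(b) *For every configuration there are numbers $\beta_{i,s}$ with average at most $1/E-\gamma$ such that, on every adequate estimate of $Y^{i,s}$, the rule names $e^{i,s}$ with probability at most $\beta_{i,s}$.*

Thus any defect that the controller can resolve is worth the same advantage $\gamma$, however small the defect is.

## 5. Minimum probability reachability problem

The intervals of a BMDP are independent, so they cannot impose the equations of $P_\nu$. We store a configuration in the logarithms of small probabilities and let the monitor test the equations.

Take coins with unknown probabilities of heads $x_0,\dots,x_D\in[0,\varepsilon]$, and put $a_j=-\log_2x_j$. The intended encoding of $\xi$ at scale $R$ is

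$$a_0=R,\qquad a_j=R(2+\xi_j)\quad(1\le j\le D).\tag{4}$$

Substitute $\xi_j=(a_j-2a_0)/a_0$ in the constraints of $P_\nu$ and clear denominators. This gives a system $\mathcal S_\nu$ of homogeneous integer inequalities in $a$. We also use the *marker inequality* $a_\zeta-2a_0\ge R_0$, where $a_\zeta$ belongs to the coordinate $\zeta$ and $R_0$ is a constant.

A linear inequality in $a$ compares two products of probabilities. A finite automaton can test it, up to a constant additive error, by a *race* that waits to see which of two lists of coins first comes up all heads. One round of the protocol is as follows.

1. Draw $(i,s)$ uniformly.
2. Toss coin $0$ and each of the $48$ coins of $Y^{i,s}$ until it shows heads.
3. The controller names $e\in\mathcal E$.
4. Toss every coin until it shows heads.
5. Run a race for the marker inequality and for every inequality of every $\mathcal S_\nu$. If the marker race accepts, select the least $\nu$ whose races all accept, if there is one.

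The round is a *hit* if a type is selected and its label $e^{i,s}$ equals $e$. The protocol consists of $n$ rounds, each with its own coins. At the end, the monitor flags if there were at least $n(1/E-\gamma/2)$ hits.

**Theorem 8.** *Fix rationals $0<\varepsilon<1$ and $0<\delta<1/2$. From a Turing machine one can compute a monitor and a BMDP, each of whose intervals is a point, $[0,\varepsilon]$ or $[1-\varepsilon,1]$, such that*

(a) *$U^{\min}\ge1-\delta$ if the machine halts,*

(b) *$U^{\min}\le\delta$ if it does not halt.*

The theorem also limits what finite controllers can achieve.

**Corollary 9.** *For every rational $0<\delta<1/2$, there are a BMDP and a monitor with $U^{\min}\le\delta$ for which every finite-memory randomized policy has $\sup_MPr_{M,\pi}(\mathit{Flag})\ge1-\delta$.*

Theorem 2 rounds each row separately, which is not possible under general linear constraints between rows. With such constraints, the guessing game applies to maximization as well.

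**Theorem 10.** *Fix a rational $0<\delta<1/2$. Let $\mathcal M$ in* (1) *be given by a rational convex polytope of transition functions, and let $\mathit{Flag}$ be the event of reaching a given state. It is undecidable whether $U^{\max}\le\delta$ or $U^{\max}\ge1-\delta$, given that one of the two holds.*

## 6. Conclusions

For a fixed but unknown system and a requirement given by a monitor, the two worst-case reachability problems behave differently. The best guarantee of success can be approximated in every BMDP. The best guarantee of safety can be approximated when the possible transitions are known, but not in general when an interval leaves open whether a transition exists. Our algorithm stops when its lower and upper bounds meet, and we have not bounded its running time. The complexity of approximating $U^{\max}$ remains open.

## Appendix A. Proofs

**Proof of Lemma 1.** If the variables $W_n$ are uniformly bounded and the $\sigma$-fields $\mathcal H_n$ increase to $\mathcal H$, then almost surely

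$$\limsup_n\mathbb E[W_n\mid\mathcal H_n]\le\mathbb E[\limsup_nW_n\mid\mathcal H].\tag{A.1}$$

This follows by applying martingale convergence to $\sup_{n\ge k}W_n$ and letting $k\to\infty$. Note that $\sigma(\theta_I^n)$ increases to $\sigma(\theta_I)$.

We use downward induction on $I$. Put

$$G(L)=\max_y\big(\limsup_nV^n_I(y,L)-V_I(y,L)\big)^+.$$

Split a policy at its first use of a row outside $I$. This shows that $V_I(\cdot,L)$ is the value of the following finite MDP.

- A flagged state stops with payoff $\mathbb E[L\mid\theta_I]$.
- At any other state $y$, a row $i\in I$ moves according to $\theta_i$.
- A row $i\notin I$ stops with payoff $\sum_qV_I(y_q,L\theta_{i,q})$, where $y_q$ is the successor of $y$ on outcome $q$.

Never stopping pays $0$. The same description holds for $V^n_I$, with the rounded quantities.

The value of this MDP is a maximum, over finitely many stationary policies, of stopping payoffs weighted by absorption probabilities. The absorption probabilities converge, because $\theta_I^n\to\theta_I$ with constant support. The payoffs at flagged states converge by (A.1), applied with both signs. Hence almost surely

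$$G(L)\le\max_{i\notin I}\sum_qG(L\theta_{i,q}).\tag{A.2}$$

An empty maximum is $0$, which settles the case where $I$ contains all rows.

For $i\notin I$ we have $V^n_I\le\mathbb E[V^n_{I\cup\{i\}}\mid\theta^n_I]$. The induction hypothesis and (A.1) give

$$G(L)\le\max_y\big(\mathbb E[V_{I\cup\{i\}}(y,L)\mid\theta_I]-V_I(y,L)\big)\le\mathbb E[L\mid\theta_I].\tag{A.3}$$

Fix $\theta_I$ outside a null set, so that these countably many inequalities all hold. Let $\mu$ be the conditional prior, and write $\mu(L)=\int L\,d\mu$. Fix a monomial $L_0$. If $\mu(L_0)=0$, then $G(L_0)=0$ by (A.3).

Otherwise draw $\theta$ from $L_0\mu/\mu(L_0)$ and sample as follows. At stage $t$, choose a row $i$ attaining the maximum in (A.2) for $L_t$, draw $q$ from $\theta_i$, and set $L_{t+1}=L_t\theta_{i,q}$. Let $\mathcal G_t$ be generated by the first $t$ draws. The posterior at stage $t$ is $L_t\mu/\mu(L_t)$. By (A.2) and (A.3), the ratio $G(L_t)/\mu(L_t)$ is a submartingale with values in $[0,1]$.

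In this experiment, put $\Phi_y(\mathcal H)=\sup_\pi\mathbb E[g_{y,\pi}(\theta)\mid\mathcal H]$. If $\mathcal H\subseteq\mathcal H'$, then $\Phi_y(\mathcal H)\le\mathbb E[\Phi_y(\mathcal H')\mid\mathcal H]$. Bayes' formula and (A.3) therefore give, for every $i\notin I$,

$$\frac{G(L_t)}{\mu(L_t)}\le\max_y\Big(\mathbb E\big[\Phi_y(\mathcal G_\infty\vee\sigma(\theta_i))\mid\mathcal G_t\big]-\Phi_y(\mathcal G_t)\Big).$$

By martingale convergence, $\liminf_t\Phi_y(\mathcal G_t)\ge\Phi_y(\mathcal G_\infty)$. Consider the event that row $i$ is sampled infinitely often. It belongs to $\mathcal G_\infty$, and on it the samples determine $\theta_i$ by the strong law of large numbers. On this event, the first term on the right therefore tends to $\Phi_y(\mathcal G_\infty)$.

Some row is sampled infinitely often, so the submartingale tends to $0$ almost surely. Since it is bounded and non-negative, $G(L_0)=0$. □

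**Proof of Theorem 2.** Let $U_h$ be the value when the flag must occur within $h$ steps, and put $U_\infty=\sup_hU_h\le U^{\max}$. For a prior $\mu$, let $W_h(\mu)$ be the largest average success probability of a deterministic $h$-step policy.

Randomized $h$-step policies are equivalent to mixtures of the finitely many deterministic ones. The minimax theorem thus gives $U_h=\min_\mu W_h(\mu)$. The sets $\{\mu:W_h(\mu)\le U_\infty\}$ are nonempty, weakly compact and decreasing in $h$. Choose a prior in their intersection. For this prior, $V_\emptyset(y_0,1)\le U_\infty$, where $y_0$ is the initial product state.

Let $U^{(n)}$ be the value against the finite set $\mathcal M_n$. A minimum is at most an average, so

$$U^{\max}\le U^{(n)}\le V^n_\emptyset(y_0,1).$$

Lemma 1 gives $\limsup_nU^{(n)}\le U_\infty$. Hence $U_n$ converges to $U^{\max}$ from below, and $U^{(n)}$ converges to it from above.

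The value $U_n$ is a max-min of a polynomial over rational polytopes, so it is computable by [17]. The value $U^{(n)}$ is computable by [9]. Increase $n$ and the precision until the certified bounds differ by less than $\delta/2$. Then enumerate rational $n$-step policies and use [17] to find one that guarantees the lower bound minus $\delta/2$. □

**Proof of Corollary 3.** Take the product with a deterministic Rabin automaton for the event. All $M\in\mathcal M$ have the same support, so the products have the same end components. Let $\mathcal T$ be the union of the accepting ones.

Under any policy, the states and actions that occur infinitely often form an end component almost surely [18]. The probability of the event is therefore at most the probability of reaching $\mathcal T$. Conversely, on reaching $\mathcal T$, the controller can fix an accepting end component containing the current state and choose uniformly among its actions. This satisfies the event almost surely in every $M$.

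The maximum is thus an instance of Theorem 2. For the minimum, complement the event. □

The proofs of Lemmas 4 and 6 use the following fact. If $n_j$ are integers with $|n_j|\le N$, and $n_{j_*}$ is the first nonzero one, then

$$\Big|\sum_jn_jB^{-kj}\Big|\ge\tfrac12B^{-kj_*}\quad(k=1,2,3),\tag{A.4}$$

because $B\ge2N+1$. Given $\eta\ge0$, call $j$ *resolved* if $B^{-j}>2N\eta$. The resolved positions form an initial segment. By (A.4), $|\sum_jn_jB^{-j}|\le N\eta$ implies $n_j=0$ at every resolved position. Moreover,

$$\sum_{j\text{ unresolved}}B^{-kj}\le2(2N\eta)^k.\tag{A.5}$$

**Proof of Lemma 4.** (a) Let $r_j,r'_j$ be independent fair signs, and let $t_j=(c_{j/2},c_{j/3})$. Give $u_0$ the digits $r_j$. Give $u_t$ the digit $-r_j$ if $t=t_j$, and $r_j$ otherwise. Then $Z_A$ has digits $r_j\mathbf 1[t_j\in A]$.

Give the four vectors $v_{k,\sigma,l}$ the $j$th digits

$$(r_{kj},-r_j,r'_j,-r'_j)\ \text{ if }c_j=\sigma,\qquad(r_{kj},-r_j,-r_{kj},r_j)\ \text{ otherwise}.$$

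The first equation of (3) holds. Both sides of the second equal $\sum_j\mathbf 1[c_j=\sigma](r_{kj}-r_j)B^{-kj}$. Within any one vector, different digits use different random signs, so each vector is uniform. Finally, $z=\sum_jr_j\mathbf 1[c_j\in\Sigma_h]B^{-3j}$, and (A.4) gives the claim about the marker.

For (b) and (c), take any solution, put $\eta=\rho_{\max}$, and replace each $p_i$ by a nearest point of $K$. This changes each $k$th coordinate by at most $\eta^k$. The new marker $z'$ thus satisfies $|z-z'|\le N\eta^3$.

If some position is resolved, then $\eta<1$. The residual of each equation is then at most $N\eta$ in absolute value, and it has integer digits bounded by $N$. So the equations hold digit by digit at all resolved positions.

At such a position $j$, the first equation says that exactly one $u_t$ has a different digit from $u_0$. Call its index $t'_j$. The $j$th digit of $Z_A$ is then $\pm\mathbf 1[t'_j\in A]$. If $k\nmid j$, the second equation excludes $t'_j\in A(k,\sigma)$ for every $\sigma$, so the corresponding component of $t'_j$ is $\#$. If $k\mid j$, the digit on its right side is even, so

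$$t'_j\in A(k,\sigma)\iff\varphi(t'_{j/k})=\sigma.$$

By induction, $t'_j=t_j$ at every resolved position.

(b) The digits of $z'$ vanish at all resolved positions. By (A.5),

$$|z|\le N\eta^3+2N(2N\eta)^3\le(C\eta)^3.$$

(c) Let $j_*$ be least with $c_{j_*}\in\Sigma_h$. If $j_*$ is resolved, (A.4) gives $|z|\ge\frac12B^{-3j_*}-N\eta^3>0$. Hence $z=0$ implies $\eta\ge B^{-j_*}/(2N)$. □

**Proof of Lemma 5.** Suppose some vector is bad, but no two orthogonal vectors are both bad. Adding a constant to all coordinates of $r$ changes no $\langle r,f\rangle$, so assume that $r$ has sum zero.

The $15$ non-constant rows of the Sylvester–Hadamard matrix of order $16$ lie in $\mathcal F$ and form an orthogonal basis of the sum-zero space. By permuting coordinates, every $f\in\mathcal F$ belongs to such a basis. If $f$ is bad, the other $14$ basis vectors are not. Parseval's identity then gives

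$$\langle r,f\rangle^2=16\langle r,r\rangle-14.$$

Therefore $\langle r,\cdot\rangle$ takes at most four values on $\mathcal F$.

Order the coordinates so that $r_1\le\dots\le r_{16}$, and suppose $r_a<r_{a+12}$ for $a=1,\dots,4$. Take a vector of $\mathcal F$ that is $+1$ on $1,\dots,4$ and $-1$ on $13,\dots,16$. Exchanging its signs at $a$ and $a+12$, one pair at a time, gives five distinct values, which is impossible. So $13$ coordinates of $r$ are equal, and $\langle r,f\rangle$ depends only on the entries of $f$ at the other three.

Take a bad $f$. Extend those three coordinates to a set of eight on which $f$ has four entries of each sign. Let $f'$ equal $f$ on this set and $-f$ elsewhere. Then $f'$ lies in $\mathcal F$, is orthogonal to $f$, and is bad. This is a contradiction. □

**Proof of Lemma 6.** Call $\mathcal C\subseteq\mathcal F$ a *cover* if it meets every orthogonal pair. By Lemma 5, if $\langle r,g\rangle=\pm1$ for all $g$ in a cover, the same holds on all of $\mathcal F$.

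Every cover spans $\mathcal F$. Otherwise some $h$ is orthogonal to the cover but not to all of $\mathcal F$. Then $r=(1,0,\dots,0)+th$ contradicts the preceding observation for small $t\ne0$.

For each cover, fix an integer basis of the linear relations among its elements. Also fix an expansion $f=\sum_{g\in\mathcal C}q_gg$ of every $f\in\mathcal F$. Let $N_0$ be an integer bounding the $\ell_1$ norms of these finitely many coefficient vectors.

Given $Y$, put

$$\eta=\max_{(f,f')\in\mathcal E}\min\{\rho(Y_f),\rho(Y_{f'})\}.$$

Then $\mathcal C=\{g:\rho(Y_g)\le\eta\}$ is a cover. For $g\in\mathcal C$, choose a sign sequence $d_g$ with $\|Y_g-\mathrm{val}(d_g)\|\le\eta$.

A basis relation $\sum_gn_gg=0$ gives $\sum_gn_gY_g=0$, and hence $|\sum_gn_g\mathrm{val}(d_g)^{(1)}|\le N\eta$. At every resolved position $j$, the digits $d_{g,j}$ therefore satisfy all linear relations of $\mathcal C$. So $d_{g,j}=\langle r_j,g\rangle$ for some $r_j\in\mathbb R^{16}$. For any $f\in\mathcal F$, it follows that $\sum_gq_gd_{g,j}=\langle r_j,f\rangle=\pm1$.

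Let $d$ have these signs at the resolved positions and $+1$ elsewhere. By (A.5), the $k$th coordinate of $Y_f-\mathrm{val}(d)$ has absolute value at most

$$N\eta^k+2(N+1)(2N\eta)^k\le(10N^2\eta)^k.$$

Thus $\rho^*(Y)\le C\eta$. □

**Proof of Lemma 7.** (a) Independently of the solution and of each other, choose $w_1$ uniformly in $K$, fair signs $d_1,\dots,d_{S-1}$, and uniform labels. Choose $d_0$ so that $d_0z=|z|$. For each $(i,s)$, the points $p_i$ and $w_s$ are then independent and uniform.

Let $e^{i,s}=(f,f')$. Each of the four sign pairs equals $(f_a,f'_a)$ for exactly four indices $a$. For each $j$, independently choose $\omega_j$ uniformly among the four indices that match the $j$th digits of $p_i$ and $w_s$. Put

$$Y^{i,s}_a=\mathrm{val}\big((\mathbf 1[\omega_j=a])_j\big).$$

Then $Y^{i,s}_f=p_i$ and $Y^{i,s}_{f'}=w_s$. Conditionally on any value of the label, the $\omega_j$ are independent and uniform on $\{1,\dots,16\}$. So the view is independent of its label.

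(b) Call $(i,s)$ *critical* if $\rho(p_i)>0$ and $1/(3C)\le\rho(w_s)/\rho(p_i)\le3C$. Since $B>9C^2$, inequality (2) shows that each $i$ has at most one critical $s$.

Consider an adequate estimate on which the rule does not randomize, and let $(f,f')$ be the pair named. Both estimated defects lie in $[\rho^*(\hat Y)/C,\rho^*(\hat Y)]$ and are at least $2\tau$. Each true defect is therefore between $1/2$ and $3/2$ times its estimate. If $(f,f')$ is the label, it follows that $(i,s)$ is critical.

Choose $i_*$ with $\rho(p_{i_*})=\rho_{\max}$. For $i=i_*$, every adequate estimate has $\rho^*(\hat Y)\ge3C\tau-\tau\ge2C\tau$, so the rule does not randomize.

We may thus take $\beta_{i,s}=1$ for critical pairs, $0$ for the other pairs with $i=i_*$, and $1/E$ for all the rest. The average is at most

$$\frac1S+\Big(1-\frac1m\Big)\frac1E=\frac1E-\gamma.\qquad\square$$

**Proof of Theorem 8.** *The model.* The BMDP has a central state, with one action for each coin, one for a fair coin, one for drawing $(i,s)$, and one for each $e\in\mathcal E$. An action leads to a state that records the action and its outcome, and this state returns to the center. Heads and tails of an unknown coin have intervals $[0,\varepsilon]$ and $[1-\varepsilon,1]$.

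The monitor follows the protocol and flags at once any action that the protocol does not allow. We may therefore restrict attention to policies that follow it.

*Estimates and races.* Let $\Lambda$ be a positive integer, and suppose all $x_j>0$. Let $\hat a_j$ be the binary logarithm of the number of tosses of coin $j$ in step 2. Markov's inequality and a union bound give $|\hat a_j-a_j|\le\Lambda$ except with probability $2^{1-\Lambda}$. In the exceptional case we say that the estimate *errs*.

To race the inequality $\sum_jn_ja_j\ge b$, choose integers $k_1,k_2\ge1$ with $k_1-k_2=\Lambda-b$. The first list contains $k_1$ fair coins and $n_j$ copies of coin $j$ for each $n_j>0$. The second contains $k_2$ fair coins and $-n_j$ copies of coin $j$ for each $n_j<0$. Toss the lists alternately, starting with the first, until one shows only heads. Reject if it is the first list, and accept if it is the second.

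The success probabilities $\alpha,\beta\le1/2$ of the two lists satisfy

$$\alpha/\beta=2^{-(\sum_jn_ja_j-b+\Lambda)},$$

and the race rejects with probability $\alpha/(\alpha+(1-\alpha)\beta)$. It *errs* if it rejects a true inequality or accepts one that is violated by at least $2\Lambda$. This has probability at most $2^{1-\Lambda}$.

*Constants.* The number of estimates and races in a round does not depend on $\Lambda$ or $R_0$. Choose $\Lambda$ so that their error probabilities sum to at most $\gamma/4$.

Each $\mathcal S_\nu$ has the solution $0$. By Hoffman's bound [19], there is an integer $H\ge1$ such that a point violating each inequality of $\mathcal S_\nu$ by at most $v$ is within $Hv$ of a solution in the maximum norm. An $H$ that works for all $\nu$ can be found using [17]. Put

$$\Delta=(2H+1)\Lambda,\qquad R_0=256\,\Delta\,(3C^2)^3,$$

and choose $n$ with $\exp(-n\gamma^2/8)\le\delta$.

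(a) Suppose the machine halts. For each round, independently draw the configuration of Lemma 7(a) and encode it by (4). Its coordinate $\zeta$ is bounded below by a positive constant. We can therefore fix $R$ with $2^{-R}\le\varepsilon$, $R\zeta\ge R_0$ and $R\ge2\Lambda$. This defines a prior on $\mathcal M$.

The marker inequality and the system of the true type hold. Every other system is violated by at least $R$ in its equation for the coordinate $\nu/T$. Unless a race errs, the true type is selected.

Before step 3, the observations of the current round depend on the configuration only through $Y^{i,s}$. Hence, conditionally on all earlier rounds, any policy names the true label with probability $1/E$. The conditional probability of a hit is thus at least $1/E-\gamma/4$.

The number of hits stochastically dominates the corresponding binomial variable. By Hoeffding's inequality, every policy is flagged with probability at least $1-\delta$ on average over the prior. So $U^{\min}\ge1-\delta$.

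(b) Suppose the machine does not halt. In each round, let the controller apply the rule of Section 4 with

$$\hat\xi_j=\hat a_j/\hat a_0-2,\qquad\tau=(64\Delta/\hat a_0)^{1/3}.$$

If $\hat a_0=0$, it names an arbitrary pair. Fix any $M\in\mathcal M$. If some coin has $x_j=0$, the protocol never finishes and there is no flag. So assume that all $x_j$ are positive.

The races of a round are independent of its steps 1–3. Condition on their outcomes, and suppose that none errs and that type $\nu$ is selected. Then there is a solution $a'$ of $\mathcal S_\nu$ within $2H\Lambda$ of $a$, and

$$a'_\zeta-2a'_0\ge R_0-2\Lambda-6H\Lambda\ge R_0/2.$$

Put $R=a'_0$. The constraint $\zeta\le1$ is part of $\mathcal S_\nu$, so $R\ge R_0/2$. Thus $a'$ encodes a configuration $\xi\in P_\nu$ with $R\zeta\ge R_0/2$.

Suppose also that no estimate errs. Then $|\hat a_j-a'_j|\le\Delta$ for every estimated $j$. Hence $\hat a_0\ge R/2$ and

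$$|\hat\xi_j-\xi_j|=\frac{|\hat a_j-(2+\xi_j)\hat a_0|}{\hat a_0}\le\frac{4\Delta}{\hat a_0}.$$

Every coordinate of $\hat Y_f-Y^{i,s}_f$ is therefore at most $\tau^3$ in absolute value. Moreover,

$$\tau^3\le\frac{128\Delta}{R}\le\frac{256\Delta\,\zeta}{R_0}=\frac{\zeta}{(3C^2)^3}.$$

Since $\zeta\le1$, we have $\tau\le1$, and so $\|\hat Y_f-Y^{i,s}_f\|\le\tau$. Since $\zeta\le(C\rho_{\max})^3$ by Lemma 4(b), we also have $3C\tau\le\rho_{\max}$. The estimate is adequate.

By Lemma 7(b) and the choice of $\Lambda$, a round is a hit with probability at most $1/E-3\gamma/4$. The rounds are independent, so Hoeffding's inequality bounds the probability of a flag by $\delta$. □

**Proof of Corollary 9.** Fix a memory size. Flag probabilities in the resulting finite Markov chain are the least non-negative solution of a linear system. So the existence of a policy of this size with worst-case flag probability below $1-\delta$ is a first-order statement about the reals, and it is decidable [17].

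In the instances of Theorem 8, no such policy exists when the machine halts. If one existed for every non-halting machine, a search over memory sizes would make non-halting recursively enumerable. Hence some non-halting machine gives the required instance. □

**Proof of Theorem 10.** Let $\mathbf b_1,\dots,\mathbf b_T$ be the unit vectors of $\mathbb R^T$. Let $P$ be the convex hull of all $(\xi,\mathbf b_\nu)$ with $\xi\in P_\nu$ and $\zeta=0$. This is a computable rational polytope. It is nonempty: take all $p_i=0$, $w_1=0$ and $Y^{i,s}_a=f'_aw_s/16$, where $(f,f')=e^{i,s}$.

Each of $n$ rounds has its own parameter $(\xi,\lambda)\in P$ and runs as follows.

1. Draw $(i,s)$ uniformly.
2. For each coordinate $j$ of $Y^{i,s}$, the controller may toss a coin of bias $(1+\xi_j)/2$ as often as it wishes. It then names $e\in\mathcal E$.
3. Draw a type from $\lambda$. If its label $e^{i,s}$ differs from $e$, the round is a miss.
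4. Otherwise the controller may redraw as often as it wishes. Drawing a different type ends the round in a miss. Giving up ends it in a hit.

The target is reached if all rounds end and there are fewer than $n(1/E-\gamma/2)$ hits. Choose $n$ with $\exp(-n\gamma^2/8)\le\delta$. The process has finitely many states, and its transition probabilities are affine functions on $P^n$. They therefore range over a rational convex polytope.

Suppose the machine does not halt. In each round, independently take the configuration of Lemma 7(a), which has $\zeta=0$, and let $\lambda$ be concentrated on its type. Under any policy, a round ends in a miss with conditional probability at most $1-1/E$. Hoeffding's inequality gives $U^{\max}\le\delta$.

Suppose the machine halts. With $\eta_0$ from Lemma 4(c), put

$$\tau=\min\{1,\eta_0/(3C)\},\qquad\kappa=\min\{\tau^3/64,\gamma/8\}.$$

The controller takes enough samples to estimate all $48$ coordinates within $\tau^3/32$, except with probability $\gamma/8$. It applies the rule with tolerance $\tau$. It then redraws at most $k$ times, where $(1-\kappa)^k\le1/E-3\gamma/4$.

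If every $\lambda_\nu$ is below $1-\kappa$, a hit has probability at most $(1-\kappa)^k$. Otherwise some $\lambda_\nu\ge1-\kappa$, and $\xi$ is within $2\kappa$ of a configuration of type $\nu$ with $\zeta=0$. Except with probability $\gamma/8$, the estimate is within $\tau^3/16$ of that configuration's view in every coordinate, and so it is adequate. By Lemma 7(b), a hit has probability at most $1/E-\gamma+\gamma/8+\kappa$.

In both cases the probability of a hit is at most $1/E-3\gamma/4$. Hoeffding's inequality gives $U^{\max}\ge1-\delta$. □

## References

[1] D. Wu, X. Koutsoukos, Reachability analysis of uncertain systems using bounded-parameter Markov decision processes, Artificial Intelligence 172 (2008) 945–954.

[2] R. Givan, S. Leach, T. Dean, Bounded-parameter Markov decision processes, Artificial Intelligence 122 (2000) 71–109.

[3] E.M. Wolff, U. Topcu, R.M. Murray, Robust control of uncertain Markov decision processes with temporal logic specifications, in: Proc. IEEE Conference on Decision and Control, 2012.

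[4] M. Weininger, T. Meggendorfer, J. Křetínský, Satisfiability bounds for ω-regular properties in bounded-parameter Markov decision processes, in: Proc. IEEE Conference on Decision and Control, 2019.

[5] A. Asadi, K. Chatterjee, E. Kafshdar Goharshady, M. Karrabi, A. Montaseri, A. Shafiee, Quantitative analysis of ω-regular robust MDPs, arXiv:2608.25968, 2026.

[6] S. Bahmani, S. Paul, S. Schewe, S. Soudjani, A. Trivedi, Automata-theoretic verification of interval Markov decision processes, arXiv:2609.21966, 2026.

[7] M. Benedikt, R. Lenhardt, J. Worrell, LTL model checking of interval Markov chains, in: Proc. TACAS, 2013.

[8] J.-F. Raskin, O. Sankur, Multiple-environment Markov decision processes, in: Proc. FSTTCS, 2014.

[9] K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur, The value problem for multiple-environment MDPs with parity objective, in: Proc. ICALP, 2025.

[10] W. Wiesemann, D. Kuhn, B. Rustem, Robust Markov decision processes, Mathematics of Operations Research 38 (2013) 153–183.

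[11] The complete computational complexity of discounted robust Markov decision processes, arXiv:2612.22698, 2026.

[12] O. Madani, S. Hanks, A. Condon, On the undecidability of probabilistic planning and related stochastic optimization problems, Artificial Intelligence 147 (2003) 5–34.

[13] N. Bertrand, P. Bouyer, T. Brihaye, P. Fournier, P. Vandenhove, Decisiveness for countable MDPs and insights for NPLCSs and POMDPs, arXiv:2008.10426.

[14] C. Moore, Unpredictability and undecidability in dynamical systems, Physical Review Letters 64 (1990) 2354–2357.

[15] M. Bellare, O. Goldreich, M. Sudan, Free bits, PCPs, and nonapproximability: towards tight results, SIAM Journal on Computing 27 (1998) 804–915.

[16] O. Goldreich, S. Micali, A. Wigderson, Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems, Journal of the ACM 38 (3) (1991).

[17] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

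[18] L. de Alfaro, Formal verification of probabilistic systems, PhD thesis, Stanford University, 1997.

[19] A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.
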